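\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\opt}{\mathit{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Proof of Optimal Dimension-Free Sampling\\
for Regularized Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alishahi, Munteanu, Omlor and Phillips showed that $\tilde O(k/\eps^2)$ samples
approximate a Lipschitz classification loss $g$ within a factor $1\pm\eps$ in
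two settings: with $\|\cdot\|_1/k$ regularization, and with $\|\cdot\|_2^2/k$
regularization when $|g'|\le g$. We derive both results from one proposition,
whose proof perturbs the query by Student noise and applies the inequalities of
Jensen and Markov. It needs no Gaussian processes or covering numbers. The bounds
also improve. For $\|\cdot\|_1$, the dependence on $k$ drops from
$k\log^3k\log\log k$ to the optimal $k\log k$. For $\|\cdot\|_2^2$, the loss no
longer has to be monotonic or convex. We also reprove their quadratic bound. Its
$\|\cdot\|_1$ and $\|\cdot\|_2$ cases turn out to be false for general Lipschitz
losses, and we prove them for a class containing logistic, sigmoid, hinge and
ReLU loss.
\end{abstract}

\tableofcontents

\section{Introduction}

How many examples are needed to estimate the loss of every linear classifier at
once? Let $\PP$ be a distribution on $\R^d$, with labels folded into the data
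vectors. Given a loss $g\colon\R\to[0,\infty)$, a regularizer
$\RR(x)\in\{\|x\|_2^2,\|x\|_2,\|x\|_1\}$ and $k\in\mathbb N$, define
\[
 f_0(x)=\int g(\ip ax)\,d\PP(a),\qquad f(x)=f_0(x)+\RR(x)/k .
\]
We look for a random sample $a_1,\dots,a_m$ with weights $w_1,\dots,w_m$ such
that, with probability at least $1-\delta$,
\begin{equation}\label{eq:goal}
 \err(x):=\Big|f_0(x)-\frac1m\sum_{i=1}^m w_i\,g(\ip{a_i}x)\Big|\le\eps f(x)
\end{equation}
holds for all queries $x$ simultaneously. The size $m$ should not depend on $d$.

\paragraph{Classic related work.}
Rademacher complexity gives dimension-free bounds with additive error when data
and queries are bounded \cite{BM}. For smooth nonnegative losses, Srebro,
Sridharan and Tewari \cite{SST} used covering numbers to obtain error bounds that
shrink with the loss.

\paragraph{Contemporary related work.}
Relative error coresets whose size depends on $d$ were constructed in
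\cite{MSSW} for logistic regression and in \cite{SPMIC} for regularized losses.
Alishahi and Phillips \cite{AP} removed $d$, using $\tilde O(k^3/\eps^2)$
samples. Alishahi, Munteanu, Omlor and Phillips \cite{AMOP} lowered the
dependence on $k$ to quadratic and, in two settings, to nearly linear. The linear
bounds are the hard part of their work, and we know of no other proof of them.
They pass to a Gaussian process, bound its diameter through sensitivities, and
apply a moment form of Dudley's theorem. Each setting needs its own covering
estimates, at both large and small radii. The $\ell_1$ setting combines the primal
and dual Sudakov inequalities with a regrouping of leverage scores.

\paragraph{In this paper we prove both linear bounds by one elementary argument.}
It is Proposition~\ref{prop:main}, which rests only on the two short lemmas
before it. The running examples are logistic loss $\ln(1+e^{-r})$, sigmoid loss
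$1/(1+e^r)$, hinge loss $(1-r)_+$ and ReLU loss $(-r)_+$, where
$r_+=\max\{r,0\}$.

\paragraph{Further related work.}
The ingredients have well-known sources. The change of measure is the
PAC-Bayesian one \cite{McA,Cat}, and absorbing a random perturbation in a margin
goes back to Langford and Shawe-Taylor \cite{LS}. Audibert and Bousquet \cite{AB}
combined PAC-Bayesian bounds with chaining. Chains of random approximations
replace nets in \cite{Miy,ZTL}, and our telescoping sum is of this kind. Dalalyan
and Tsybakov \cite{DT} exploited the logarithmic cost of translating a Student
prior in sparse regression. Lemma~\ref{lem:exp} is due to Bercu and Touati
\cite{BT}, and the role of a Lipschitz square root appears in \cite{SST,ZDKS}.
From \cite{AMOP} we keep the sampler, the dyadic levels of $f$, and both ways of
handling very large $f$: the quadratic bound, and splitting off a homogeneous
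part of $g$.

\section{Sampling and applications}

\paragraph{Sampling distribution.}
Fix a score $s(a)\ge\|a\|_2+1$ with $S=\int s\,d\PP<\infty$. The points $a_i$
are drawn independently from $\QQ$ and given weights $w_i=w(a_i)$, where
\[
 d\QQ=\frac{s+S}{2S}\,d\PP,\qquad w=\frac{2S}{s+S}.
\]
We use only that $w\,d\QQ=d\PP$, that $0<w\le2$, and that $ws\le2S$.

\paragraph{Uniform sampling and coresets.}
For bounded data the score can be taken constant. Then $\QQ=\PP$ and $w=1$, so
the results cover unweighted sampling. If $\PP$ is uniform on a finite data set,
the weighted sample is a coreset.

\section{Our results}

Throughout, $g\ge0$ is $L$-Lipschitz with $L\ge1$, and $\eps,\delta\in(0,1/2]$.
We abbreviate
\[
 K=SLk,\qquad \ell=\ln(2K/\eps).
\]
We say that \emph{$m_0$ samples suffice on $T\subseteq\R^d$} if, for each
$m\ge m_0$, with probability at least $1-\delta$ inequality \eqref{eq:goal} holds
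for all $x\in T$. Constants in $O(\cdot)$ and $\lesssim$ are absolute.

A loss is \emph{homogeneous} if $g(\lambda r)=\lambda g(r)$ for $\lambda\ge0$.
It is \emph{nearly homogeneous} if $g=g_1+g_2$ with $g_1$ homogeneous and
$|g_2|\le2g(0)$. All four examples are nearly homogeneous: take $g_1=0$ for
sigmoid loss and $g_1(r)=(-r)_+$ for the others. The three theorems below have
the same numbers as their counterparts in \cite{AMOP}. Table~\ref{tab} compares
the linear bounds.

\begin{table}[ht]
\centering
\caption{\textbf{Dependence on $k$}, with all other parameters fixed.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Setting & Upper bound \cite{AMOP} & This paper & Lower bound \cite{AMOP}\\
\midrule
$\|\cdot\|_2^2$, $|g'|\le g$ & $k\log^3k\log\log k$ & $k\log^3k$
 & $k/\log k$ (logistic)\\
$\|\cdot\|_1$ & $k\log^3k\log\log k$ & $k\log k$
 & $k\log k$ (logistic, hinge, ReLU)\\
\bottomrule
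\end{tabular}
\end{table}

\subsection{Upper bounds}

\paragraph{Quadratic upper bounds.}
These follow from the classic additive bound on a sequence of balls.

\begin{theorem}\label{thm:quad}
Let $s(a)\ge\|a\|_2+1$.
\begin{enumerate}
\item[(a)] Let $\RR=\|\cdot\|_2^2$ and $\opt_T=\inf_{x\in T}f(x)>0$. Then
$O\big((1+(SL)^2k/\opt_T)\,\eps^{-2}\ln(1/\delta)\big)$ samples suffice on $T$.
The summand $1$ can be dropped if $g(0)\le1$.
\item[(b)] Let $\RR\in\{\|\cdot\|_2,\|\cdot\|_1\}$. If $g$ is nearly homogeneous,
$O(K^2\eps^{-2}\ln(1/\delta))$ samples suffice on $\R^d$. For arbitrary $g$,
$O(K^2\eps^{-2}\ln(\ell/\delta))$ samples suffice on $\{f\le g(0)/\eps\}$.
\end{enumerate}
\end{theorem}

\paragraph{Linear upper bounds.}
The next two theorems are the main results.

\smallskip
\textbf{Setting 1:} ridge regularization, for losses such as logistic and sigmoid.

\begin{theorem}\label{thm:ridge}
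Let $\RR=\|\cdot\|_2^2$ and $s(a)\ge\|a\|_2^2+2$. Suppose that $g(0)>0$ and that
$|g'|\le g$ almost everywhere. Then
\[
 O\Big(K\eps^{-2}\Big(\ell^3+\ell\,\ln\frac{\ln(3+1/g(0))}{\delta}\Big)\Big)
\]
samples suffice on $\R^d$.
\end{theorem}

In \cite{AMOP}, $g$ must also be convex, concave or monotonic, and the bound is
\[
 O\big(Ck\eps^{-2}\ln^3(Ck\eps^{-1}\ln\delta^{-1})\,
 \ln(\delta^{-1}\ln(K/g(0)))\big).
\]
There $C=SBL^2/g(0)$ with $B=\int\|a\|_2^2\,d\PP$, or $C=SL/g(0)$ if
$B=O(\log k)$. Theorem~\ref{thm:ridge} gives this bound for every
$C=\Omega(SL)$, whatever $B$ and $g(0)$ are. Both of their constants satisfy
$C\ge SL$ when $g(0)\le1\le B$, and their proof tacitly uses $C=\Omega(SL)$ to
make the entropy integral small. Some such normalization is needed, as is the
summand $1$ in Theorem~\ref{thm:quad}(a). Otherwise one sample would suffice for
a large constant $g$, although its relative error at $x=0$ is $|w_1-1|$.

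\smallskip
\textbf{Setting 2:} $\ell_1$ regularization, for any Lipschitz loss.

\begin{theorem}\label{thm:l1}
Let $\RR=\|\cdot\|_1$ and $s(a)\ge\|a\|_2+1$. Then
$O(K\eps^{-2}\ln(K\ell/\delta))$ samples suffice on $\{f\le g(0)/\eps\}$, and on
all of $\R^d$ if $g$ is nearly homogeneous. If $g$ is homogeneous, then
$O(K\eps^{-2}\ln(K/\delta))$ samples suffice on $\R^d$.
\end{theorem}

\subsection{Lower bounds}

\paragraph{Linear lower bounds.}
We neither use nor reprove the lower bounds of \cite{AMOP}. With $\ell_1$
regularization they show that importance sampling needs
$\Omega(k\eps^{-2}\log(k/\delta))$ samples for logistic, hinge and ReLU loss,
even for unit vectors. Theorem~\ref{thm:l1} matches this for ReLU. For the other
two it matches up to an added $\log\log(1/\eps)$ in the logarithmic factor.

\paragraph{An impossibility result.}
The first bound of Theorem~\ref{thm:quad}(b) is stated in \cite{AMOP} for every
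Lipschitz loss. In that generality it is false.

\begin{proposition}\label{prop:counter}
There is a nondecreasing $3$-Lipschitz loss $g$ with $g(0)=1$ and the following
property. For every $m$ there is a distribution on $\R$, with $s(a)=|a|+1$ and
$S=2$, for which no sample of size $m$ satisfies \eqref{eq:goal} at all $x$. Here
$\RR(x)=|x|$, and $k\ge1$ and $\eps<1/12$ are arbitrary.
\end{proposition}

\section{Technical overview}

\paragraph{Linear upper bounds.}
Write the regularizer as $\|x\|_p^p$ with $p\in\{1,2\}$. In both settings the
weighted loss of a point is the $p$-th power of a Lipschitz function $h\ge0$ of
one linear form. At scale $t$ we replace $h(x)$ by
\[
 \big(h(x+tZ)-t\big)_+,
\]
where $Z$ has independent Student coordinates with $\Theta(\log K)$ degrees of
freedom. Subtracting $t$ makes it unlikely that the noise creates loss where
there was none, which keeps the error relative.

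A union bound over queries is unnecessary. Moving the query from $0$ to $x$ is
the same as translating $Z$ by $x/t$. Markov's inequality at the single query $0$
therefore controls every $x$, at a cost proportional to
$\sum_l\ln(1+x_l^2/t^2)$. We telescope over dyadic $t$, and scale $t$ enters with
weight $t^p$. For $p=2$ each scale contributes at most $\|x\|_2^2$. For $p=1$ all
scales together contribute $O(\|x\|_1)$, because
\begin{equation}\label{eq:integral}
 \int_0^\infty\ln(1+y^2/t^2)\,dt=\pi|y| .
\end{equation}
In both cases the regularizer pays for the cost.

\paragraph{The impossibility result.}
A Lipschitz loss can behave independently at different scales. If the data occupy
more scales than there are samples, a suitable large query places extra loss
exactly on the scales that the sample missed.

\appendix

\section{Preliminaries}

For a function $F$ of $a$, write $\QQ F=\int F\,d\QQ$ and
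$\QQ_mF=\frac1m\sum_iF(a_i)$. It is enough to prove each theorem with relative
error $O(\eps)$ and failure probability $O(\delta)$. If $g=g_1+g_2$ is nearly
homogeneous, then $g_1(r)=\lim_{\lambda\to\infty}g(\lambda r)/\lambda$. So $g_1$
is nonnegative and $L$-Lipschitz, and $g_2$ is $2L$-Lipschitz.

If $g(0)=0$, then $\{f\le g(0)/\eps\}=\{0\}$ and $\err(0)=0$, so claims about
this set are trivial. If $g(0)>0$, put $\alpha_n=2^ng(0)/K$ and call the least
$n\ge0$ with $f(x)\le\alpha_n$ the \emph{level} of $x$. The set
$\{f\le g(0)/\eps\}$ meets $O(\ell)$ levels.

\begin{lemma}\label{lem:level}
Let $p\in\{1,2\}$. Suppose that $g^{1/p}$ is $L^{1/p}$-Lipschitz,
$s(a)\ge\|a\|_2^p$ and $\RR(x)\ge\|x\|_2^p$. If $x$ has level $n$, then
$\alpha_n\le2f(x)$.
\end{lemma}
\begin{proof}
For $n\ge1$ this follows from minimality. For $n=0$, integrate
$g(0)\le2(g(r)+L|r|^p)$ at $r=\ip ax$ to get
$g(0)\le2(f_0(x)+SL\,\RR(x))\le2Kf(x)$.
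\end{proof}

\section{A quadratic upper bound}

\subsection{Analysis}

The next lemma is the textbook Rademacher bound \cite{BM}. Its proof is the only
place where we quote outside results.

\begin{lemma}\label{lem:rad}
Let $\phi$ be $L$-Lipschitz, and let $F_x(a)=w(a)\phi(\ip ax)$ satisfy
$|F_x|\le M$ whenever $\|x\|_2\le r$. With probability at least $1-\delta$,
\[
 \sup_{\|x\|_2\le r}|(\QQ_m-\QQ)F_x|
 \lesssim\frac{SLr+M\sqrt{\ln(1/\delta)}}{\sqrt m}.
\]
\end{lemma}
\begin{proof}
Changing one sample point changes the supremum by at most $2M/m$. By the bounded
differences inequality \cite{McD}, it exceeds its mean by more than
$M\sqrt{2\ln(1/\delta)/m}$ with probability at most $\delta$. The function $F_0$
contributes at most $M/\sqrt m$ to the mean. Next,
$(F_x-F_0)(a_i)=\psi_i(\ip{w_ia_i}x)$, where
$\psi_i(t)=w_i(\phi(t/w_i)-\phi(0))$ is $L$-Lipschitz and vanishes at $0$. For
such functions, independent uniform signs $\sigma_i$ and bounded
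$U\subset\R^m$, the contraction principle \cite[Theorem~4.12]{LT} states that
$\E\sup_{t\in U}|\sum_i\sigma_i\psi_i(t_i)|
\le2L\,\E\sup_{t\in U}|\sum_i\sigma_it_i|$.
Symmetrization followed by contraction gives
\[
 \E\sup_x|(\QQ_m-\QQ)(F_x-F_0)|
 \le\frac2m\E\sup_x\Big|\sum_i\sigma_i(F_x-F_0)(a_i)\Big|
 \le\frac{4Lr}m\E\Big\|\sum_i\sigma_iw_ia_i\Big\|_2\le\frac{8SLr}{\sqrt m}.
 \qedhere
\]
\end{proof}

\subsection{Proof of the sampling result}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
Put $\beta=\sqrt{\ln(1/\delta)/m}$.

(a) For each $n\ge0$, apply Lemma~\ref{lem:rad} to $g$ with radius
$r_n=2^n\sqrt{k\,\opt_T}$, with $M=2g(0)+2SLr_n$, and with failure probability
$2^{-n}\delta$. Given $x\in T$, take the least $n$ with $\|x\|_2\le r_n$. Then
\[
 f(x)\ge4^{n-1}\opt_T,\qquad
 \err(x)\lesssim(g(0)+SLr_n)\sqrt{n+1}\,\beta\le4^n(g(0)+SLr_0)\beta .
\]
Every $y$ satisfies $g(0)\le f_0(y)+SL\|y\|_2\le f(y)+SL\sqrt{kf(y)}$, so
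$g(0)\le\opt_T+SLr_0$. Hence
$\err(x)/f(x)\lesssim(1+SL\sqrt{k/\opt_T})\beta$, as required. If $g(0)\le1$,
then $g(0)\le\min\{1,\opt_T\}+SLr_0\le2SLr_0$, which removes the summand $1$.

(b) Let $g=g_1+g_2$ be nearly homogeneous. Apply the lemma to $g_1$ with $r=1$
and $M=2SL$. By scaling, the error due to $g_1$ is
$\lesssim SL\|x\|_2\beta\le K\beta f(x)$ for all $x$. If $g(0)=0$, then $g_2=0$.
Otherwise apply the lemma to $g_2$ with $r=k\alpha_n$, $M=4g(0)$ and failure
probability $2^{-n}\delta$, for each $n\ge0$. At level $n$ the error due to $g_2$
is $\lesssim(2^n+\sqrt{n+1})g(0)\beta\lesssim K\beta\alpha_n\le2K\beta f(x)$, by
Lemma~\ref{lem:level}. This proves the first claim. For the second, apply the
lemma to $g$ on each of the $O(\ell)$ levels, with $r=k\alpha_n$, $M=4K\alpha_n$
and failure probability $\delta/\ell$. This gives
$\err(x)\lesssim Kf(x)\sqrt{\ln(\ell/\delta)/m}$.
\end{proof}

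\section{Improving the upper bound to linear}

\subsection{Two elementary lemmas}

\begin{lemma}[\cite{BT}]\label{lem:exp}
If $\QQ Y^2<\infty$, then
$\exp\big(m(\QQ_m-\QQ)Y-\frac m2(\QQ_m+\QQ)Y^2\big)$ has expectation at most $1$
over the sample.
\end{lemma}
\begin{proof}
We have $e^{y-y^2/2}\le1+y+y^2/2$ for all real $y$. For $y\ge0$ this follows from
$y-y^2/2\le\ln(1+y)$, and for $y\le0$ from $e^y\le1+y+y^2/2$. Thus
$\QQ e^{Y-Y^2/2}\le\exp(\QQ Y+\QQ Y^2/2)$. Multiply over the $m$ independent
points.
\end{proof}

\begin{lemma}[Student noise]\label{lem:noise}
Let $q\ge1$ be an integer. Let $Z$ be a random vector, in any finite dimension,
with independent coordinates of density proportional to $(1+z^2)^{-4q}$.
\begin{enumerate}
\item[(a)] If $\|v\|_2\le1$, then $\E\ip vZ^{2q}\le2^{-q}$.
\item[(b)] For every vector $y$ and measurable $\Psi$ with $\Psi(Z+y)$ integrable,
\[
 \E\Psi(Z+y)\le\ln\E e^{\Psi(Z)}+4q\sum_l\ln(1+y_l^2).
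\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $z$ be one coordinate and $1\le n\le q$. The derivative of
$z^{2n-1}(1+z^2)^{1-4q}$ integrates to zero, which gives
\[
 \E z^{2n}=\frac{2n-1}{8q-2n-1}\,\E z^{2n-2}\le\frac{2n-1}{4q}\,\E z^{2n-2}.
\]
So up to order $2q$, the even moments of $z$ are at most those of a centered
Gaussian of variance $1/(4q)$, and the odd moments vanish. Expanding
$\ip vZ^{2q}$ and comparing term by term, we get
$\E\ip vZ^{2q}\le(2q-1)!!\,(4q)^{-q}\le2^{-q}$.

(b) Let $\rho$ be the density of $Z$. A change of variables and Jensen's
inequality give
\[
 \ln\E e^{\Psi(Z)}=\ln\E\Big[e^{\Psi(Z+y)}\frac{\rho(Z+y)}{\rho(Z)}\Big]
 \ge\E\Psi(Z+y)-4q\sum_l\E\ln\Big(1+\frac{2y_lz+y_l^2}{1+z^2}\Big).
\]
By symmetry $\E[z/(1+z^2)]=0$. By Jensen's inequality again, the $l$-th summand
is at most $\ln(1+y_l^2)$.
\end{proof}

\subsection{Sampling bound on the unit ball}

\begin{proposition}\label{prop:main}
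Let $p\in\{1,2\}$, and let $h_a(x)\ge0$ be measurable in $(a,x)$. Suppose that for
each $a$ there is a vector $v_a$ such that
\[
 h_a(0)\le1,\qquad\|v_a\|_2\le1,\qquad
 |h_a(x)-h_a(y)|\le|\ip{v_a}{x-y}|\quad\text{for all }x,y\in\R^d.
\]
There is
\[
 m_0=\begin{cases}
 O\big(K\eps^{-2}\ln(K/\delta)\big)&\text{for }p=1,\\
 O\big(K\eps^{-2}(\ell^3+\ell\ln(1/\delta))\big)&\text{for }p=2,
 \end{cases}
\]
such that for $m\ge m_0$, with probability at least $1-\delta$, every $x$ with
$\|x\|_p\le1$ satisfies
\[
 |(\QQ_m-\QQ)h_a(x)^p|\le\eps\big(\QQ h_a(x)^p+1/K\big).
\]
\end{proposition}

\begin{proof}
Set $q=2+\lceil\log_2K\rceil$, $J=\lceil\log_2(K/\eps)\rceil$, $\kappa=J^{p-1}$
and $t_j=2^{-j}$. Assume
\begin{equation}\label{eq:m}
 m\ge K\eps^{-2}\kappa\big(\kappa q+\ln(1/\delta)\big),
\end{equation}
which is within the stated order. Let $Z_0,\dots,Z_J\in\R^d$ be independent copies
of the noise of Lemma~\ref{lem:noise}, independent of the sample. In this proof
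$\E$ averages over the noise only. Define the following functions of $a$, $x$ and
the noise:
\[
 H=h_a(x),\qquad u_0=0,\qquad u_j=\big(h_a(x+t_jZ_j)-t_j\big)_+,\qquad
 \Delta_j=u_j^p-u_{j-1}^p\qquad(1\le j\le J).
\]
For $\|x\|_p\le1$ we have $H\le2$ and $0\le u_j\le2+\|Z_j\|_2$. The noise has
finite fourth moments, so the averages below exist and can be exchanged.

\medskip\noindent\emph{Step 1: the size of the increments.}
Fix $a$ and $x$, and let $\xi_j=(|\ip{v_a}{Z_j}|-1)_+$. Both $\xi_j^2$ and
$\xi_j^4$ are at most $\ip{v_a}{Z_j}^{2q}$, so their means are at most $1/K$ by
Lemma~\ref{lem:noise}(a). Since $|h_a(x+t_jZ_j)-H|\le t_j(1+\xi_j)$,
\[
 (H-2t_j-t_j\xi_j)_+\le u_j\le H+t_j\xi_j .
\]
This also holds for $j=0$, because $H\le2$. It gives
$|u_j-H|\le\min\{H,2t_j\}+t_j\xi_j$ and
$|u_j^2-H^2|\le t_j(2+\xi_j)(2H+t_j\xi_j)$. Therefore, for $0\le j\le J$,
\begin{equation}\label{eq:second}
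 \E(u_j^p-H^p)^2\lesssim
 \begin{cases}\min\{H,t_j\}^2+t_j^2/K&\text{for }p=1,\\
 t_j^2H^2+t_j^4/K&\text{for }p=2.\end{cases}
\end{equation}
Divide by $t_j^p$ and sum over $j$. For $p=1$, use
$\sum_j\min\{H^2/t_j,t_j\}\le4H$, which is a sum of two geometric series. As
$\Delta_j^2\le2(u_j^p-H^p)^2+2(u_{j-1}^p-H^p)^2$, we obtain the first of the bounds
\begin{equation}\label{eq:increments}
 \sum_{j=1}^Jt_j^{-p}\,\E\Delta_j^2\lesssim\kappa H^p+\frac1K,
 \qquad\quad
 \Big|H^p-\sum_{j=1}^J\E\Delta_j\Big|\lesssim t_J\le\frac\eps K .
\end{equation}
The second follows from $\sum_j\Delta_j=u_J^p$ and \eqref{eq:second} with $j=J$.

\medskip\noindent\emph{Step 2: one scale, all queries.}
Fix $j\ge1$ and one of the two values $\lambda=\pm\eps/(\kappa t_j^p)$. Let
\[
 \Psi_x(Z_{j-1},Z_j)
 =m\lambda(\QQ_m-\QQ)\Delta_j-\frac{m\lambda^2}2(\QQ_m+\QQ)\Delta_j^2 .
\]
By Lemma~\ref{lem:exp} with $Y=\lambda\Delta_j$ and Fubini's theorem,
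$\E e^{\Psi_0}$ has mean at most $1$ over the sample. By Markov's inequality and
a union bound, with probability at least $1-\delta$ we have
$\E e^{\Psi_0}\le2^{j+1}/\delta$ for all $j$ and both signs. Fix such a sample.

The increment $\Delta_j$ depends on the query and the noise only through
$x+t_{j-1}Z_{j-1}$ and $x+t_jZ_j$. Hence, for every $x$,
\[
 \Psi_x(Z_{j-1},Z_j)=\Psi_0(Z_{j-1}+x/t_{j-1},\,Z_j+x/t_j).
\]
Apply Lemma~\ref{lem:noise}(b) in dimension $2d$, use $t_{j-1}\ge t_j$, and divide
by $m|\lambda|$. The two signs together give
\begin{equation}\label{eq:scale}
 |(\QQ_m-\QQ)\E\Delta_j|
 \le\frac{\eps}{2\kappa t_j^p}(\QQ_m+\QQ)\E\Delta_j^2
 +\frac{\kappa t_j^p}{\eps m}
 \Big(8q\sum_{l=1}^d\ln\Big(1+\frac{x_l^2}{t_j^2}\Big)
 +\ln\frac{2^{j+1}}\delta\Big).
\end{equation}

\medskip\noindent\emph{Step 3: adding the scales.}
For every real $y$,
\begin{equation}\label{eq:cost}
 \sum_{j=1}^Jt_j^p\ln(1+y^2/t_j^2)\le2\pi\kappa|y|^p .
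\end{equation}
Indeed, for $p=2$ each term is at most $y^2$. For $p=1$ the $j$-th term is at most
$2\int_{t_j/2}^{t_j}\ln(1+y^2/t^2)\,dt$, and \eqref{eq:integral} applies.

Let $D=|(\QQ_m-\QQ)H^p|$. Sum \eqref{eq:scale} over $j$, using
\eqref{eq:increments}, \eqref{eq:cost} and $\|x\|_p\le1$:
\[
 D\lesssim\eps(\QQ_m+\QQ)H^p+\frac\eps K
 +\frac{\kappa(\kappa q+\ln(1/\delta))}{\eps m}.
\]
The last term is at most $\eps/K$ by \eqref{eq:m}. So
$D\le c\eps(2\QQ H^p+D+1/K)$ for an absolute constant $c\ge1$. Run the argument
with $\eps/(4c)$ in place of $\eps$ and solve for $D$.
\end{proof}

\subsection{Proof of the main sampling results}

\begin{proof}[Proof of Theorems~\ref{thm:ridge} and~\ref{thm:l1}]
Write $\RR(x)=\|x\|_p^p$. In both theorems $s(a)\ge\|a\|_2^p$, and $g^{1/p}$ is
$L^{1/p}$-Lipschitz. To see the latter for $p=2$, note that
$|g'|\le\min\{L,g\}\le\sqrt{Lg}$ almost everywhere. So $\sqrt{g+\gamma}$ is
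$\sqrt L$-Lipschitz for each $\gamma>0$, and we let $\gamma\to0$.

Fix $\alpha>0$ with $\alpha\ge g(0)/K$, and substitute $x=(k\alpha)^{1/p}y$. The
hypotheses of Proposition~\ref{prop:main} hold for
\[
 h_a(y)=\Big(\frac{w(a)\,g(\ip ax)}{2K\alpha}\Big)^{1/p},\qquad
 v_a=\Big(\frac{w(a)}{2S}\Big)^{1/p}a ,
\]
because $w\le2$ and $ws\le2S$. Moreover, $f(x)\le\alpha$ implies $\|y\|_p\le1$.
Multiplying the conclusion by $2K\alpha$, we get with probability at least
$1-\delta$ that
\begin{equation}\label{eq:level}
 \err(x)\le\eps(f_0(x)+2\alpha)\le3\eps\alpha
 \qquad\text{whenever }f(x)\le\alpha .
\end{equation}
For $\alpha=\alpha_n$, Lemma~\ref{lem:level} turns this into
$\err(x)\le6\eps f(x)$ on level $n$. To cover $N$ levels, replace $\delta$ by
$\delta/N$.

\emph{Ridge regularization.} The set $\{f\le SL\}$ meets
$N=O(\ell\ln(3+1/g(0)))$ levels, which gives the sample size in
Theorem~\ref{thm:ridge}. On its complement, $O(K\eps^{-2}\ln(1/\delta))$ samples
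suffice by Theorem~\ref{thm:quad}(a).

\emph{$\ell_1$ regularization.} Taking $N=O(\ell)$ gives the claim on
$\{f\le g(0)/\eps\}$. If $g$ is homogeneous, then $g(0)=0$ and both $f$ and $\err$
are homogeneous. Every $x\ne0$ can be scaled so that $f(x)=1$, and
\eqref{eq:level} with $\alpha=1$ is enough.

Finally, let $g=g_1+g_2$ be nearly homogeneous. It remains to treat $x$ with
$g(0)<\eps f(x)$. By the homogeneous case, the error due to $g_1$ is at most
$\eps(f(x)+2g(0))$. The error due to $g_2$ is at most $6g(0)$, since $w\le2$.
Their sum is at most $8\eps f(x)$.
\end{proof}

\section{Impossibility for general Lipschitz losses and unbounded queries}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Take a binary sequence $(b_n)_{n\ge0}$ in which every finite word occurs
infinitely often. Let $g(r)=1$ for $r\le0$ and $g(4^n)=(1+b_n)4^n$, and interpolate
linearly. All slopes lie in $[0,7/3]$. Let $\PP$ give mass $4^{-j}/(2m)$ to the
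point $4^j$ for $1\le j\le2m$, and the remaining mass to $0$. Then $S=2$. As
$n\to\infty$,
\[
 4^{-n}f_0(4^n)=1+\frac1{2m}\sum_{j=1}^{2m}b_{n+j}+o(1),\qquad
 4^{-n}f(4^n)\le3+o(1).
\]
Fix a sample. The set $I$ of indices $j\in\{1,\dots,2m\}$ for which $4^j$ was not
drawn has at least $m$ elements. Let $n\to\infty$ along two subsequences. On the
first, the word $(b_{n+1},\dots,b_{n+2m})$ is zero. On the second, it is the
indicator of $I$. Along both, the estimate of $4^{-n}f_0(4^n)$ tends to
$\frac1m\sum_iw_ia_i$. The true value tends to $1$ along the first and to at least
$3/2$ along the second. So \eqref{eq:goal} would force $1/2\le6\eps$.
\end{proof}

The step that fails in \cite{AMOP} is in their Lemma~B.4. It applies the
contraction principle to a supremum whose denominator $f(x)$ varies with the
query.

\end{document}
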